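# The sharp smoothness threshold for the BFGS method with Armijo line search in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Quasi-Newton bundle methods combine the BFGS update with a backtracking Armijo search, and their convergence analysis assumes bounded matrices or strong convexity. We determine how much smoothness can replace these assumptions for a fixed convex objective with exact gradients. If the level sets are bounded and the Hessian is locally Hölder continuous with exponent $\varphi=(\sqrt5-1)/2$, then in every dimension each cluster point of the method is optimal. The exponent is sharp. For every $\theta\in(0,\varphi)$, in all dimensions above a bound depending on $\theta$, there is a coercive convex function with bounded, $\theta$-Hölder Hessian on which the iterates converge to a nonstationary point. In particular, Powell's convergence theorem fails without the Wolfe curvature condition, even for Moreau-Yosida regularizations.

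**Keywords** Convex optimization, BFGS method, Armijo line search, global convergence, Hölder continuity, Moreau-Yosida regularization

## 1 Introduction

Many convex objectives are flat in one region and steep in the next. An example is a linear cost with penalties, $c^{\mathrm T}x+\sum_i[(a_i^{\mathrm T}x-b_i)^+]^{2+\theta}$ with $0<\theta\leqslant1$. This function is affine on a polyhedron, and its Hessian is Hölder continuous with exponent $\theta$. The Moreau-Yosida regularization of a piecewise linear convex function is another example. Both lead to the problem

$$\text{minimize}\quad f(x),\quad x\in\mathbb R^n,\tag{1}$$

where $f$ is convex and differentiable but not strongly convex.

The BFGS method is a standard way to solve Problem (1). Powell [11] proved its convergence for convex $C^2$ functions with bounded level sets, provided the steps satisfy both Wolfe conditions. The result was extended to other updates in [3], and rates were recently obtained in [6]. A backtracking Armijo search does not enforce the curvature condition, so it may stop in a flat region just short of a steep one. For this search, Byrd and Nocedal [2] proved convergence under uniform convexity, while Li and Fukushima [8] obtained it by skipping updates with small curvature. The known examples of failure are nonconvex [4, 5, 9] or nondifferentiable [14].

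The same gap appears in nonsmooth optimization. Mifflin, Sun and Qi [10] apply quasi-Newton steps with an Armijo search to the Moreau-Yosida regularization. Shen, Guo and Pang [13] adapt this scheme to constraints through the improvement function used in [12]. Their global convergence statement [13, Theorem 4.2] assumes that the matrices and their inverses are bounded, and they dispense with this assumption only under strong convexity. This raises the question whether convexity alone suffices, at least for a fixed objective evaluated exactly.

We show that it does not, and we find the smoothness that restores convergence. Put

$$\varphi=\frac{\sqrt5-1}{2}.$$

Convergence holds in all dimensions, for all convex functions with bounded level sets and locally $\theta$-Hölder Hessian, if and only if $\theta\geqslant\varphi$. The number $\varphi$ comes from two estimates for the total variation of the normalized search direction during the first $N$ steps of a failing run. With $p=2+\theta$, the update permits a variation of order at most $N^{p/(p-1)}$. The rejected trial points force it to grow faster than $N^{2-1/p}$. These exponents agree when $\theta^2+\theta=1$.

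Our trace and determinant estimates follow [2, 11]. Bounding the changes of a normalized direction is a device of Gilbert and Nocedal [7] for conjugate gradients. The strategy of prescribing iterates and then interpolating a convex function is familiar from [1], and the smoothed maximum used for the interpolation is standard.

Section 2 derives identities for one BFGS update. Section 3 states the algorithm. Section 4 proves convergence at the exponent $\varphi$, and Section 5 constructs the counterexamples below it. Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $r^+=\max\{r,0\}$, and $x_U$ is the orthogonal projection of $x$ onto a subspace $U$. A subscript $+$ marks a quantity after one step.

## 2 The BFGS update

Let $g\neq0$ be the current gradient, $B\succ0$ the current matrix, and $H=B^{-1}$. Define

$$t=\frac1{g^{\mathrm T}Hg},\qquad v=-tHg,\qquad R=H-\frac{vv^{\mathrm T}}t.\tag{2}$$

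Then $g^{\mathrm T}v=-1$, and $R$ is positive semidefinite with kernel $\mathbb Rg$. A step $s=-\alpha Hg$ equals $\delta v$, where $\delta=-g^{\mathrm T}s=\alpha/t$. Let $y=g_+-g$, and suppose that $g_+\neq0$ and $b=y^{\mathrm T}s>0$. The BFGS update is

$$B_+=B-tgg^{\mathrm T}+\frac{yy^{\mathrm T}}b.\tag{3}$$

We also write

$$\beta=\frac b\delta=y^{\mathrm T}v,\qquad\nu=\frac{y^{\mathrm T}Ry}b,\qquad\gamma=(1-\beta)^2+\nu.$$

**Lemma 2.1** *The update satisfies*

$$t_+=\frac\beta{\delta\gamma},\qquad\gamma v_+=(1-\beta+\nu)v-\frac{Ry}\delta,\qquad y^{\mathrm T}v_+=\frac{\beta(1-\beta)}\gamma,\tag{4}$$

$$R_+=R+bvv^{\mathrm T}-\frac{(v_+-v)(v_+-v)^{\mathrm T}}{t_+},\tag{5}$$

$$\frac{\det B_+}{t_+}=\gamma\,\frac{\det B}t.\tag{6}$$

*Proof* Let $\Pi=I-vy^{\mathrm T}/\beta$. Since $\Pi v=0$, the inverse BFGS formula reads

$$H_+=\Pi R\Pi^{\mathrm T}+(\delta/\beta)vv^{\mathrm T}.$$

Now $\Pi^{\mathrm T}g_+=g+y/\beta$ and $Rg=0$. Hence $-H_+g_+=(\delta/\beta)[(1-\beta+\nu)v-Ry/\delta]$ and $g_+^{\mathrm T}H_+g_+=\delta\gamma/\beta$, which gives (4). Expanding $H_+$ and eliminating $Ry$ by (4), we obtain

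$$H_+=R+bvv^{\mathrm T}+(vv_+^{\mathrm T}+v_+v^{\mathrm T}-vv^{\mathrm T})/t_+.$$

This is (5). Finally, $\det B_+/\det B=b/s^{\mathrm T}Bs=\beta/(\delta t)$ gives (6). □

Section 5 needs a block form of these identities. Let $U$ have codimension two, and let $\zeta$ be a vector such that $\zeta$, $g$ and $U$ span $\mathbb R^n$. The compression $S$ of $R$ to $U$ is positive definite. Thus there is a unique $\xi\in\zeta+U$ with $(R\xi)_U=0$. Put

$$w=v_U,\qquad J=w^{\mathrm T}S^{-1}w,\qquad A=\frac1{\xi^{\mathrm T}R\xi},\qquad\omega=\xi^{\mathrm T}v.$$

**Lemma 2.2** *If $y=\eta\xi+a$ with $a\in U$, then*

$$\beta=\eta\omega+a^{\mathrm T}w,\qquad b\nu=\frac{\eta^2}A+a^{\mathrm T}Sa,\qquad\gamma w_+=(1-\beta+\nu)w-\frac{Sa}\delta,\tag{7}$$

$$S_+=S+bww^{\mathrm T}-(w_+-w)(w_+-w)^{\mathrm T}/t_+,\tag{8}$$

$$A_+=(1-\eta\omega)^2A+\eta^2(J+1/b),\qquad A_+\omega_+=(1-\eta\omega)A\omega-\eta J,\tag{9}$$

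$$\lambda_{\min}(S_+)\|\xi_+-\xi\|^2\leqslant1/A+b\omega^2.\tag{10}$$

*If $\eta=0$, then also*

$$J_+=J-t_+,\qquad\|S_+^{-1}\|\leqslant2\|S^{-1}\|+(2J+1/b)\|a\|^2.\tag{11}$$

*Proof* The definitions and Lemma 2.1 give (7) and (8). Inequality (10) follows from (5), because $\xi^{\mathrm T}R_+\xi=1/A_++(\xi-\xi_+)^{\mathrm T}S_+(\xi-\xi_+)$.

Let $\{u_i\}$ be an orthonormal basis of $U$. The vectors $g$, $\xi+\omega g$ and $u_i+(u_i^{\mathrm T}w)g$ have $H$-Gram matrix $\operatorname{diag}(1/t,1/A,S)$. Therefore

$$x^{\mathrm T}Bx=t(g^{\mathrm T}x)^2+A(\xi^{\mathrm T}x+\omega g^{\mathrm T}x)^2+\|x_U+(g^{\mathrm T}x)w\|_{S^{-1}}^2.\tag{12}$$

Insert (12) and its analogue for $B_+$ into (3). Use the coordinates $X=\xi^{\mathrm T}x$, $Y=g_+^{\mathrm T}x$ and $x_U$, so that $g^{\mathrm T}x=Y-\eta X-a^{\mathrm T}x_U$. For $x_U=0$, the coefficients of $X^2$ and $XY$ give (9). The coefficient of $Y^2$ gives $A_+\omega_+^2+J_++t_+=A\omega^2+J$.

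If $\eta=0$, this yields $J_+=J-t_+$. Setting $Y=0$ and minimizing over $X$ then gives

$$\|x_U\|^2_{S_+^{-1}}=\|x_U-(a^{\mathrm T}x_U)w\|_{S^{-1}}^2+(a^{\mathrm T}x_U)^2/b,$$

which implies the rest of (11). □

## 3 The algorithm

**Algorithm 3.1** BFGS method with Armijo line search.

**Step 1** (Initialization) Choose $\sigma,\rho\in(0,1)$, $x_0\in\mathbb R^n$ and $B_0\succ0$. Set $k=0$.

**Step 2** (Direction) If $g_k=\nabla f(x_k)=0$, stop. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 3** (Line search) Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ with

$$f(x_k+\alpha d_k)\leqslant f(x_k)+\sigma\alpha g_k^{\mathrm T}d_k.\tag{13}$$

Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 4** (Update) If $b_k=y_k^{\mathrm T}s_k>0$, compute $B_{k+1}$ by (3). Otherwise set $B_{k+1}=B_0$. Increase $k$ by one and return to Step 2.

**Note 1** By convexity, the numbers $\alpha\geqslant0$ satisfying (13) form an interval. Hence $\alpha=\rho^j$ is selected if and only if it passes the test and either $j=0$ or the point $x_k+s_k/\rho$ is rejected. The possible values of $\delta_k$ are $\rho^j/t_k$, so every number in $(0,1/t_k]$ is within a factor $\rho$ of one of them.

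**Note 2** If $\alpha_k<1$, rejection of the preceding trial point gives

$$f(x_k+s_k/\rho)-f(x_k)-g_k^{\mathrm T}s_k/\rho>(1-\sigma)\delta_k/\rho.\tag{14}$$

Where $\nabla f$ is Lipschitz, this implies $\delta_k\geqslant c\|v_k\|^{-2}$ for a constant $c>0$.

## 4 Global convergence analysis

In this section $f$ is convex, $\{x\mid f(x)\leqslant f(x_0)\}$ is bounded, and $\nabla^2f$ is locally $\varphi$-Hölder. Put $p=2+\varphi$, so that

$$\frac p{p-1}=2-\frac1p=1+\varphi.$$

In Lemmas 4.1–4.4 we suppose, for a contradiction, that the run is infinite and $\lim f(x_k)>\min f$. Then $\|g_k\|$ is bounded above and away from zero, the steps are bounded, and $\sum\delta_k<\infty$. By Note 2, $\delta_k$ is bounded away from zero whenever $B_k=B_0$. So there are only finitely many resets, and we renumber the iterates from the last one.

The letters $c,C$ denote positive constants independent of $k$ and $N$, and $N$ is large. We shall estimate

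$$\Theta_N=\sum_{k<N}\|v_{k+1}-v_k\|$$

from both sides.

**Lemma 4.1** *The following estimates hold:*

(i) $\operatorname{tr}B_N+\sum_{k\leqslant N}t_k\leqslant CN$;

(ii) $b_k\|v_k\|^2\leqslant C\|v_k\|^{1+1/p}$;

(iii) $\log^+(1/\gamma_k)\leqslant2\log(1+\delta_kt_{k+1})$, *and at most $C\sqrt N$ indices $k<N$ have $\gamma_k>2$.*

*Proof* (i) Convexity gives $\|y_k\|^2\leqslant Cb_k$. Take traces in (3) and sum.

(ii) The function $\psi(\mu)=f(x_k+\mu s_k)-f(x_k)+\mu\delta_k$ takes values in $[0,\delta_k]$ on $[0,1]$, and $\psi'(1)=b_k$. Its quadratic Taylor polynomial at $1$ is therefore bounded by $\delta_k+Ch^p$ on $[1-h,1]$. Hence $b_k\leqslant C(\delta_k+h^p)/h$. The choice $h=\min\{1,\delta_k^{1/p}\}$ gives $b_k\leqslant C\delta_k^{1-1/p}$. Now use $\delta_k\|v_k\|=\|s_k\|\leqslant C$.

(iii) We have $1\leqslant\sqrt\gamma+\beta=\sqrt\gamma+\gamma\delta t_+$. For $\gamma<1$ this gives $\gamma^{-1/2}\leqslant1+\delta t_+$, the first assertion. Since $\log(1+r)\leqslant\sqrt r$, the Cauchy-Schwarz inequality and (i) give $\sum_{k<N}\log^+(1/\gamma_k)\leqslant C\sqrt N$.

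Let $D_k=\det B_k/t_k=g_k^{\mathrm T}\operatorname{adj}(B_k)g_k$. By the Schur complement formula, $D_k$ also equals $\|g_k\|^2$ divided by the product of the nonzero eigenvalues of $R_k$. Thus

$$c(\operatorname{tr}R_k)^{1-n}\leqslant D_k\leqslant CN^{n-1},\qquad k\leqslant N.\tag{15}$$

By (6), $\sum_{k<N}\log\gamma_k\leqslant C\log N$. Hence $\sum_{k<N}\log^+\gamma_k\leqslant C\sqrt N$. □

**Lemma 4.2** $\Theta_N\leqslant CN^{p/(p-1)}$.

*Proof* Put $Z_N=\operatorname{tr}R_0+\sum_{k<N}b_k\|v_k\|^2$. Taking traces in (5) and applying the Cauchy-Schwarz inequality, we get

$$\max_{k\leqslant N}\operatorname{tr}R_k\leqslant Z_N,\qquad\Theta_N^2\leqslant CNZ_N.\tag{16}$$

Since $b_k\|v_k\|^2=\gamma_kt_{k+1}\|s_k\|^2$, the indices with $\gamma_k\leqslant2$ contribute at most $CN$ to $Z_N$. Lemma 4.1 then gives $Z_N\leqslant CN+C\sqrt N(1+\Theta_N)^{3/2}$, so $Z_N\leqslant CN^5$ by (16). Consequently (15) yields

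$$|\log D_k|\leqslant C\log N,\qquad k\leqslant N.\tag{17}$$

We now refine the bound on $Z_N$. The indices with $\gamma_k>2$ and $\|v_k\|\leqslant2N$ contribute at most $CN^{3/2+1/p}\leqslant CN^2$. Every remaining index lies in a maximal interval $I\subset[0,N)$ on which $\|v_k\|\geqslant N$, with $P_I=\max_{k\in I}\|v_k\|>2N$.

On such an interval $\delta_k\leqslant C/N$. Lemma 4.1 therefore gives $\sum_I\log^+(1/\gamma_k)\leqslant C$, and (6) and (17) give

$$\sum_{k\in I}\log^+\gamma_k\leqslant C\log N.$$

Since $\gamma_k\geqslant(1-\beta_k)^2$, only a bounded number of $k\in I$ have $\beta_k>N^{1/4}$. Each contributes at most $CP_I^{1+1/p}$. There are at most $C\log N$ other indices in $I$ with $\gamma_k>2$, and each contributes $\beta_k\|s_k\|\|v_k\|\leqslant CN^{1/4}P_I$. As $1/p>1/4$, the indices of $I$ with $\gamma_k>2$ contribute at most $CP_I^{1+1/p}$ in total.

To reach $P_I$, the norm $\|v_k\|$ must rise by at least $P_I/2$ from its value just before $I$. Hence $\sum_IP_I\leqslant2\Theta_N$, and (16) gives

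$$\Theta_N^2\leqslant CN^3+CN\Theta_N^{1+1/p}.$$

The assertion follows because $p/(p-1)>3/2$. □

For the lower bound, call $k<N$ *flat* if

$$\gamma_k\leqslant2,\qquad t_k,t_{k+1}\leqslant N^{1/5},\qquad\delta_k\leqslant N^{-4/5}.$$

All but $CN^{4/5}$ of the indices $k<N$ are flat. For a flat index, (4) gives

$$\alpha_k<1,\qquad\beta_k\leqslant2N^{1/5}\delta_k,\qquad\|y_k\|\leqslant CN^{1/10}\delta_k.\tag{18}$$

Let $l(k)$ be the first $l>k$ with $\delta_{k+1}+\cdots+\delta_l\geqslant2(1/\rho-1)\delta_k$, and put $l(k)=\infty$ if there is none. The next lemma shows that flat steps must turn away from a rejected point.

**Lemma 4.3** *If $k,\ldots,l(k)$ are all flat, then*

$$\sum_{k\leqslant i<l(k)}\|v_{i+1}-v_i\|\geqslant c\,\delta_k^{1/p-1}.$$

*Proof* Denote the sum by $\Theta$. We may assume $\Theta\leqslant\delta_k^{1/p-1}$. Put $\delta'=(1/\rho-1)\delta_k$ and

$$\psi(x)=f(x)-f(x_k)-g_k^{\mathrm T}(x-x_k)\geqslant0.$$

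Follow the polygon of iterates from $x_k$, moving with velocity $v_j$ for time $\delta_j$. Let $z$ be the point reached at time $\delta_k+2\delta'$. On segment $j\leqslant l(k)$, the time derivative of $\psi$ is at most

$$(g_{j+1}-g_k)^{\mathrm T}v_j=\sum_{i=k}^j\beta_i+\sum_{i=k}^{j-1}y_i^{\mathrm T}(v_j-v_i)\leqslant CN^{-3/5}+CN^{1/10}\delta_k^{1/p}=o(1),$$

by (18). So $\psi=o(\delta_k)$ at $x_k$, $x_{k+1}$ and $z$, uniformly as $N\to\infty$. By convexity the same holds on the triangle with these vertices.

Write $z=x_{k+1}+2\delta'\bar v$, where $\|\bar v-v_k\|\leqslant\Theta$, and set

$$x(\mu)=x_{k+1}+\delta'[\bar v+\mu(v_k-\bar v)].$$

For $-\rho/2\leqslant\mu\leqslant0$ this point lies in the triangle, since

$$x(\mu)-x_{k+1}=\tfrac12(1+|\mu|)(z-x_{k+1})+|\mu|(1/\rho-1)(x_k-x_{k+1}).$$

On $[-\rho/2,1]$, the function $\psi(x(\mu))$ differs from a quadratic polynomial by at most $C(\delta_k\Theta)^p$. The values of a quadratic on $[-\rho/2,0]$ control its value at $1$. Thus

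$$\psi(x(1))\leqslant o(\delta_k)+C(\delta_k\Theta)^p.$$

But $x(1)=x_k+s_k/\rho$, so (14) gives $(\delta_k\Theta)^p\geqslant c\delta_k$. □

**Lemma 4.4** $\Theta_N/N^{2-1/p}\to\infty$.

*Proof* Say that $k$ *covers* $i$ if $k\leqslant i<l(k)$. For fixed $i$ and $d>0$, at most $1+4/\rho$ indices with $\delta_k\in(d,2d]$ cover $i$. Indeed, for the smallest such $k$, each of the others contributes more than $d$ to the sum $\delta_{k+1}+\cdots+\delta_i<4d/\rho$.

By Note 2 and Lemma 4.2, flat indices have $\delta_k\geqslant N^{-C}$. Hence each $i$ is covered by at most $C\log N$ flat indices. A flat index to which Lemma 4.3 does not apply covers $N-1$ or the predecessor of a nonflat index. There are at most $CN^{4/5}\log N$ of these.

Fix $\varepsilon>0$. Since $\sum\delta_k<\infty$, only $o(N)$ indices have $\delta_k>\varepsilon/N$. So for large $N$, Lemma 4.3 applies to at least $N/2$ indices with $\delta_k\leqslant\varepsilon/N$. Multiply its conclusion by $\delta_k^{1-1/p}$ and sum over these indices. Grouping the indices that cover a given $i$ by the dyadic size of $\delta_k$, we obtain

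$$cN\leqslant C(\varepsilon/N)^{1-1/p}\,\Theta_N.$$

The constants do not depend on $\varepsilon$. □

**Theorem 4.1** *Let $f$ be convex, let $\{x\mid f(x)\leqslant f(x_0)\}$ be bounded, and let $\nabla^2f$ be locally $\theta$-Hölder for some $\theta\in[\varphi,1]$. Then, for all $n$, $\sigma$, $\rho$ and $B_0$, Algorithm 3.1 either stops at a minimizer or satisfies $f(x_k)\to\min f$. Every cluster point solves Problem (1).*

*Proof* The Hessian is locally $\varphi$-Hölder. Since $p/(p-1)=2-1/p$, Lemmas 4.2 and 4.4 contradict each other. Hence the supposition $\lim f(x_k)>\min f$ is false. □

## 5 Failure of convergence below the threshold

Fix $\theta\in(0,\varphi)$ and $\sigma,\rho\in(0,1)$. We first prescribe step sizes and gradients, which determine the iterates and matrices, and afterwards interpolate a convex function.

Let $U=\{e_1,e_2\}^\perp$ and use the notation of Lemma 2.2 with $\zeta=e_1$. For this choice we write $\ell$ in place of $\xi$. The run alternates between two phases. In the first, the iterates zigzag along an eigenvector of $S$ with a very large eigenvalue, and $A$ grows. In the second, $A$ is spent on enlarging eigenvalues of $S$, which makes a longer zigzag possible.

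Let $K$ be a large parameter and $N=K^L$. We write $X\lesssim Y$ if $X\leqslant CY$ with $C$ independent of $K$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The symbols $\sim$ and $o(1)$ refer to $K\to\infty$. We write $X\lessapprox Y$ if $X\lesssim K^cY$ for an absolute constant $c$, which in particular is independent of $L$.

A quantity is *negligible* if it is $\lessapprox N^{-c}$ for some $c>0$ depending only on $\theta$. Only finitely many such estimates occur. We fix a large integer $L$, depending only on $\theta$, so that all negligible quantities are $\lesssim K^{-2}$.

Throughout the construction we maintain

$$\|x\|,\ \|g-e_2\|,\ \|\ell-e_1\|\leqslant\tfrac1{10},\qquad\lambda_{\min}(S)\gtrsim K^{-30}N,\qquad K^3\leqslant\omega\lesssim K^3N^{0.9}.\tag{19}$$

In particular, $\|v\|\lesssim\omega+\|w\|$. A state $(x,g,B)$ is *at rest* if $w=0$ and $t\leqslant\omega$. Fix constants

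$$\sigma<\sigma_1<\min\{1,\sigma/\rho\},\qquad0<\epsilon_0<\min\{\sigma_1/3,\ \sigma-\rho\sigma_1\}.$$

Choose $\chi\in C^\infty(\mathbb R)$ with $0\leqslant\chi''\leqslant1$ and $\chi(r)=r^+$ for $|r|\geqslant1$, and put $\chi_h(r)=h\chi(r/h)$. A *wall* of height $h$ and width $W$ is a function

$$(2h/W)\,\chi_{W/2}(u^{\mathrm T}x-l-W/2),\qquad\|u\|=1,\quad l\in\mathbb R.$$

It is convex, vanishes for $u^{\mathrm T}x\leqslant l$, and equals $h$ at $u^{\mathrm T}x=l+W$. Its derivatives of order $j\geqslant1$ are $\lesssim h/W^j$. Adding to a convex function a wall that vanishes at $x_k$ and is at least $\delta_k/\rho$ at $x_k+s_k/\rho$ causes the latter point to be rejected.

Norms of functions are taken on the closed unit ball $\mathbb B$. We often use the interpolation inequality $[\nabla^2F]_\theta\leqslant2\|\nabla^2F\|^{1-\theta}\|\nabla^3F\|^\theta$ for the Hölder seminorm.

A *block* is a finite sequence of consecutive steps, together with a smooth convex function $F$, having the following properties. Here $x,g,\ell,\omega$ refer to its first point.

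(B1) $\nabla F(x_k)=g_k$ at all its iterates, and its step sizes are those selected by (13) for $F$.

(B2) Its iterates lie within $O(K^{-2})$ of $x$. At its end, $\ell$ has changed by $O(K^{-2})$, and the new value of $\omega$ is $\lesssim\omega$.

(B3) $\|\nabla F-g\|\lesssim K^{-2}/\omega$ and $\|\nabla^2F\|+[\nabla^2F]_\theta\lesssim K^{-2}$.

By convexity, a step with $\beta=o(1)$ always passes (13).

An *idle step* has $\alpha=1$ and $y=-\beta g$, with $\beta>0$ as small as we please. By Lemma 2.1 it leaves $R$ unchanged, replaces $v$ by $v/(1-\beta)$, and makes $t$ arbitrarily small. Suppose $F$ is convex and has gradient $g_k$ at both ends of such a step. Then the step is realized by

$$F+\beta\,\chi_{\delta_k/2}\big(F(x_k)-\delta_k/2-F\big).\tag{20}$$

This is a convex increasing function of $F$ and an arbitrarily small smooth perturbation of $F$. It is at least $F$, and it agrees with $F$ to first order wherever $F\geqslant F(x_k)$. So it does not affect earlier steps.

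Consecutive blocks will be joined by single longer steps, called *links*.

**Lemma 5.1** *Let the state be at rest, and let $\epsilon\in(0,\epsilon_0]$ satisfy $\epsilon^2A\omega\gtrsim K^2$. Let $Su=\Lambda u$ with $\|u\|=1$, and let $V\geqslant0$ satisfy $V^2\lesssim\Lambda\omega/\epsilon^2$. There is a step with*

$$\delta\asymp\frac1{K\omega},\qquad\beta=1-\epsilon,\qquad y=\eta\ell+a,\quad\eta=\frac\beta\omega,\quad a\in U,$$

*such that $\|a\|/\eta$ and $\|\ell_+-\ell\|$ are negligible and*

$$w_+=Vu,\quad\omega_+\sim\omega/\epsilon,\quad A_+\sim\epsilon^2A,\quad t_+\asymp K\omega/\epsilon^2,\quad S_+=S-o(\Lambda)uu^{\mathrm T}.$$

*Proof* Such a $\delta$ is available by Note 1. Take $a=-\mu u$ with $0\leqslant\mu\leqslant\epsilon\sqrt{b/\Lambda}$. Since $\eta^2/(Ab)\asymp K/(A\omega)=o(\epsilon^2)$, formula (7) gives $\gamma\asymp\epsilon^2$ and $w_+=\Lambda\mu u/(\delta\gamma)$.

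As $\mu$ runs through its range, $\|w_+\|^2$ varies continuously from $0$ to order $K\Lambda\omega/\epsilon^2$. Hence some $\mu$ gives $w_+=Vu$. The other displayed relations follow from (4), (8) and (9). Finally, both $(\mu/\eta)^2$ and, by (10), $\|\ell_+-\ell\|^2$ are $\lesssim\omega/\lambda_{\min}(S)\lessapprox N^{-0.1}$. □

**Lemma 5.2** *Let the state be at rest, with $A\omega\geqslant N^{0.1}$ and $A\omega^2\lesssim K^6N$. Suppose $Su=\Lambda u$ with $\|u\|=1$ and $\Lambda\gtrsim K^{34}N^{\sqrt5}$. Then a link and a block lead to a state at rest with*

$$A'\sim\epsilon_0^2KA,\qquad\omega'-K^3\asymp\omega/K,\qquad S'=S+o(\Lambda)uu^{\mathrm T}.$$

*Proof* Put $V=\omega(A\omega)^\varphi$. Since $1+2\varphi=\sqrt5$,

$$AV^2=\omega(A\omega)^{\sqrt5}\leqslant(A\omega^2)^{\sqrt5}\lesssim K^{-20}\Lambda.\tag{21}$$

So Lemma 5.1 applies with $\epsilon=\epsilon_0$. Number the iterates from the end of this link, and let $A,\omega,\ell$ now denote the values there. Then $\omega\geqslant2K^3$, and $AV^2\lesssim K^{-20}\Lambda$ still holds. Set

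$$q=A\omega,\quad\xi=\ell+K^3g_0,\quad\kappa=\frac{K^{-8}}\omega,\quad\bar\delta=\frac{K^{-11}}{q\omega},\quad m=\Big\lceil\frac{KA}\kappa\Big\rceil\asymp K^9q.$$

We have $q\gtrsim N^{0.1}$ and $AV\asymp q^{1+\varphi}$.

*The steps.* Apply Lemma 2.2 with $\zeta=\xi$, and call its quantities $\xi_k,A_k,\omega_k$. Initially $\xi_0=\xi$, $A_0=A$ and $\omega_0=\omega-K^3\asymp\omega$. Choose $\delta_0\asymp\bar\delta$ and put $W=\delta_0V$. We construct $m$ steps with $\delta_k\asymp\bar\delta$, $(s_k)_U=(-1)^kWu$ and $w_m=0$, such that, uniformly in $k$,

$$S_k=S_0+o(\Lambda)uu^{\mathrm T},\quad A_k\sim A+k\kappa,\quad A_k\omega_k\sim A\omega_0,\quad\xi^{\mathrm T}R_k\xi\leqslant2/A.\tag{22}$$

Suppose this holds up to $k$, and let $T_k=\kappa\omega_k^2$. Then $\omega/K\lesssim\omega_k\lesssim\omega$, and (21) gives

$$J_k\lesssim V^2/\Lambda\lesssim T_k/(Km).\tag{23}$$

By (5), $(R_k\xi)_U$ is parallel to $u$. Hence $\xi_k=\xi-c_ku$, where $\Lambda c_k^2\lesssim\xi^{\mathrm T}R_k\xi$. Thus $|c_k|\lesssim1/(AV)$, and $\xi^{\mathrm T}v_k=\omega_k+O(1/A)\sim\omega_k$. Take

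$$y_k=\eta_k\xi_k+\mu_ku,\qquad\eta_k=\kappa\xi^{\mathrm T}s_k,\qquad|\mu_k|\leqslant K\bar\delta V/\Lambda.$$

For every such $\mu_k$, formulas (4), (7) and (23) give

$$\beta_k\sim\eta_k\omega_k\sim\delta_kT_k\lesssim K^{-10}/m,\qquad\nu_k=o(1),\qquad t_{k+1}\sim T_k,\qquad\eta_k^2/b_k\sim\kappa.$$

Choose a power $\alpha_{k+1}$ of $\rho$ within a factor $\rho$ of $\bar\delta T_k=o(1)$. Then $\delta_{k+1}\asymp\bar\delta$. At the two extreme values of $\mu_k$, (7) shows that $\delta_{k+1}u^{\mathrm T}w_{k+1}$ has opposite signs and magnitude $\asymp KW$. By continuity we can make it equal to $(-1)^{k+1}W$, or to $0$ if $k+1=m$.

By (8) and (23), the eigenvalue at $u$ changes by $O(\Lambda/(Km))$. By (9),

$$A_{k+1}-A_k\sim\kappa,\qquad A_{k+1}\omega_{k+1}=(1-O(\beta_k))A_k\omega_k.$$

By (5), $\xi^{\mathrm T}R\xi$ increases by at most $O(b_k\omega_k^2)=O(\beta_k/A)$. These estimates use (22) only up to fixed factors, and $\sum\beta_k\lesssim K^{-10}$. Summing them proves (22) at $k+1$.

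*The final state.* Write $y_k=\eta_k(\xi+r_ku)$, where

$$|r_k|=|\mu_k/\eta_k-c_k|\lessapprox1/(AV)\asymp q^{-1-\varphi}.$$

Let $\lambda_k=1+K^3\sum_{i<k}\eta_i\sim1$. The vector $\lambda_k\xi_k-K^3g_k$ lies in $e_1+U$, so it equals $\ell_k$. At $k=m$ this gives $A'\sim A_m$ and $\omega'=\lambda_m\omega_m+K^3$, as asserted. Also $t_m\asymp K^{-10}\omega\leqslant\omega'$.

The same identity shows that $\ell_k-\ell$ is a multiple of $u$ of size $\lessapprox1/(AV)$. Hence $|\ell^{\mathrm T}v_k|\lesssim\omega$, and therefore $|g_0^{\mathrm T}v_k|\lesssim\omega$. Since $m\bar\delta\omega\asymp K^{-2}$ and $W\asymp K^{-11}q^{\varphi-1}$, property (B2) follows.

*The function.* Put $X(x)=\xi^{\mathrm T}(x-x_0)$, $Y(x)=u^{\mathrm T}(x-x_0)$ and $\Delta_k=\eta_k/\kappa=X(x_{k+1})-X(x_k)$. Let $\psi_k(r)=\chi_{\Delta_k/4}(r-X(x_k)-\Delta_k/2)$, and define

$$F=g_0^{\mathrm T}x+\frac\kappa2X^2+\Xi,\qquad\Xi=\sum_{k<m}\frac{\eta_k}4\big[\psi_k(X+4r_kY)-\psi_k(X)\big].$$

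The functions $\eta_k\psi_k''/4$ are at most $\kappa$ and have disjoint supports, so $F$ is convex.

We have $1/\Delta_k\lessapprox q$, so $r_k/\Delta_k$ is negligible. On $\mathbb B$, the $k$th summand of $\Xi$ therefore vanishes for $X\leqslant X(x_k)$ and equals $\eta_kr_kY$ for $X\geqslant X(x_{k+1})$. It follows that $\nabla F(x_k)=g_k$. Writing this summand as $\eta_kr_kY\int_0^1\psi_k'(X+4\tau r_kY)\,d\tau$, we obtain

$$\|\nabla\Xi\|\lessapprox q^{-1-\varphi}/\omega,\qquad\|\nabla^2\Xi\|\lessapprox q^{-\varphi},\qquad\|\nabla^3\Xi\|\lessapprox q^{1-\varphi}.$$

Hence $[\nabla^2\Xi]_\theta\lessapprox q^{\theta-\varphi}$ is negligible.

At the iterates, $Y\in\{0,W\}$. At $x_k+s_k/\rho$, the value of $Y$ is at distance $(1/\rho-1)W$ from $[0,W]$. Add to $F$ two walls of this width and of height $\max_k\delta_k/\rho$, both vanishing for $0\leqslant Y\leqslant W$. Then (B1) holds.

The gradients of the walls are $\lesssim1/V\asymp q^{-\varphi}/\omega$. Their Hessians, and the Hölder seminorms of these, are

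$$\lesssim\bar\delta W^{-2-\theta}\lessapprox q^{(1-\varphi)(\theta-\varphi)},$$

because $(1-\varphi)(2+\varphi)=1$. Together with $\kappa\|\xi\|^2\lesssim K^{-2}/\omega$, this proves (B3). □

The next lemma provides two ways of enlarging an eigenvalue. Small eigenvalues can be enlarged directly. Large ones are enlarged at the expense of a second eigenvalue, by a step whose directional derivative at the endpoint is large and positive.

**Lemma 5.3** *Suppose that*

$$\omega\asymp K^3N^{0.9},\qquad A\omega^2\gtrsim K^5N,\qquad t\asymp K^4N,\qquad w=Vu,$$

*where $Su=\Lambda u$, $\|u\|=1$ and $V\sim\sqrt{N\Lambda}$. In each of the following cases, a block leads to a state at rest and changes $A$ and $\omega$ by factors $1+o(1)$.*

(i) *If $\Lambda\lesssim K^{-10}N$, the block multiplies this eigenvalue by a factor $\asymp K^3$ and leaves $S$ unchanged on $u^\perp$.*

(ii) *Suppose $\lambda_{\min}(S)\gtrsim K^{-10}N$ and $\Lambda\lesssim K^{35}N^{\sqrt5}$. Let $u'\perp u$ be a unit eigenvector with eigenvalue $\Lambda'$, where $\Lambda/K\lesssim\Lambda'\lesssim K\Lambda$. Then the block changes $S$ only on $\operatorname{span}\{u,u'\}$. There it produces one eigenvalue $\gtrsim K^3\Lambda$ and another $\gtrsim K^{-30}N$.*

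*Proof* In both cases $J\sim N$ initially. Number the iterates from $0$.

(i) Take an idle step. Next take a step with $\delta\asymp K^3/N$ and $y=a=w_1/\|w_1\|^2$. Then $\beta=1$ and $\gamma=\nu=1/(J_1\delta)$. Lemma 2.2 gives $w_2=0$ and $t_2=J_1$. It also shows that $A$ and $\omega$ are unchanged and that the new eigenvalue is $\delta\|w_1\|^2\asymp K^3\Lambda$. Finish with another idle step.

The three steps have length $O(K^{-2})$, and the change of $\ell$ is negligible by (10). To construct $F$, start from $g_0^{\mathrm T}x$ and apply (20) for the first step. Add

$$\chi_h\big(a^{\mathrm T}(x-x_1)-\sigma_1\delta\big),\qquad h=\min\{\sigma_1,1-\sigma_1\}\delta,$$

and apply (20) for the last step. The gradients are as prescribed.

The middle step decreases $F$ by $\sigma_1\delta$ and ends at a minimizer along its line. Since $\sigma<\sigma_1<\sigma/\rho$, it is accepted and the preceding trial point is rejected. The first three derivatives of the added term are $\lessapprox1/N$, which gives (B3).

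(ii) *The first step.* Choose $\delta\asymp K^{-10}/V$, and put $b=K^3/N$ and $\beta=b/\delta$. Then

$$N^{-1-\varphi}\lessapprox\delta\lesssim K^{-5}/N,\qquad\beta\gtrsim K^8,\tag{24}$$

so this $\delta$ is available by Note 1. Take

$$y_0=a=(\beta/V)u+\beta\sqrt{b/\Lambda'}\,u',\qquad\|a\|\lesssim K^{15}/N.$$

By (4) and (7), $\nu=\beta^2(1+1/(Jb))$, $\gamma\sim2\beta^2$ and $t_1\sim1/(2b)$. Moreover,

$$u^{\mathrm T}w_1=\frac{1-\beta+\beta^2}\gamma V\sim\frac V2,\qquad|u'^{\mathrm T}w_1|=t_1\sqrt{b\Lambda'}=o(V),\qquad a^{\mathrm T}v_1\sim-\frac12.$$

The quantities $A$ and $\omega$ are unchanged, while (8) and (11) give

$$u^{\mathrm T}S_1u\sim\tfrac12bV^2\sim\tfrac12K^3\Lambda,\qquad J_1\sim N,\qquad\|S_1^{-1}\|\lesssim K^{30}/N.$$

*The second step.* Choose $\delta_1\asymp\delta/K$ and take

$$y_1=\frac{\beta_1}2\Big(\frac{\ell_1}\omega+\frac{S_1^{-1}w_1}{J_1}\Big),\qquad\beta_1=\delta_1\Big(\delta_1+\frac1{4J_1}-\frac1{4A\omega^2}\Big)^{-1}\sim4N\delta_1\lesssim K^{-6}.$$

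By (7), $y_1^{\mathrm T}v_1=\beta_1$ and

$$\nu_1=\frac{\beta_1}{4\delta_1}\Big(\frac1{A\omega^2}+\frac1{J_1}\Big)\sim1,\qquad\gamma_1w_2=\Big(1-\beta_1+\nu_1-\frac{\beta_1}{2J_1\delta_1}\Big)w_1=0.$$

Thus $t_2\sim2J_1$. Since $w_1w_1^{\mathrm T}\preceq J_1S_1$, formula (8) gives $S_2\succeq(\frac12-o(1))S_1$. By (9), $A_2\sim A$ and $\omega_2\sim\omega$. Finish with an idle step. The three steps have length $O(K^{-2})$, and the changes of $\ell$ are negligible by (10).

*The function.* Put $h=(1-\sigma_1)\delta/2$ and $F=g_0^{\mathrm T}x+\chi_h(G)$, where

$$G(x)=2h+a^{\mathrm T}(x-x_1)+\chi_{b_1/2}\big(y_1^{\mathrm T}(x-x_1)-b_1/2\big).$$

This function is convex. Since $s_0^{\mathrm T}B_1s_0=b$, the Cauchy-Schwarz inequality gives

$$(y_1^{\mathrm T}s_0)^2\leqslant b\,y_1^{\mathrm T}H_1y_1=b(\nu_1b_1+\beta_1^2/t_1)=o(b^2).$$

Hence $G(x_0)\sim-b<-h$. Also $G(x_1)=2h$ and $G(x_2)\geqslant2h-O(\delta_1)>h$. Along the idle step, $a^{\mathrm T}s_2=0$, and $y_1^{\mathrm T}s_2>0$ by (4). So the gradients at $x_0,x_1,x_2$ are as prescribed, and $\nabla F=g_2$ along the idle step.

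The first step decreases $F$ by $\sigma_1\delta$ and ends with positive slope, so (13) selects it. The second is accepted because $\beta_1=o(1)$. To reject $x_1+s_1/\rho$, add a wall in direction $u$ that begins at $u^{\mathrm T}x_2$, with height $\delta_1/\rho$ and width $(1/\rho-1)u^{\mathrm T}s_1\asymp K^{-11}$. It vanishes at all four iterates, and its derivatives are $\lessapprox1/N$. Then apply (20). This proves (B1).

We have $\|y_1\|\lesssim\beta_1/\omega$, so the gradient bound in (B3) holds. By (24),

$$\|\nabla G\|\lessapprox N^{-1}+N^{0.1}\delta,\qquad\|\nabla^2G\|\lessapprox N^{-0.8},\qquad\|\nabla^3G\|\lessapprox N^{-1.7}/\delta\lessapprox1.$$

Consequently $\|\nabla G\|/h\lessapprox N^\varphi$ and $\|\nabla G\|^2/h\lessapprox N^{\varphi-1}$. The chain rule gives $\|\nabla^2F\|\lessapprox N^{\varphi-1}$ and $\|\nabla^3F\|\lessapprox N^{2\varphi-1}$. Since $1-\varphi=\varphi^2$,

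$$[\nabla^2F]_\theta\lessapprox N^{\varphi(\theta-\varphi)},$$

which is negligible. □

**Theorem 5.1** *For every $\theta\in(0,\varphi)$ there is an integer $n_0(\theta)$ with the following property. Let $n\geqslant n_0(\theta)$, $\sigma,\rho\in(0,1)$, $x_0\in\mathbb R^n$ and $B_0\succ0$. Then there is a coercive convex function $f$, with bounded and globally $\theta$-Hölder Hessian, on which the iterates of Algorithm 3.1 converge to a point where $\nabla f\neq0$. Moreover, $y_k^{\mathrm T}s_k>0$ for all $k$, so no reset occurs.*

*Proof* The algorithm is invariant under affine changes of variables, so we may choose $x_0$ and $B_0$.

*Cycles.* Call a state *ready* if it is at rest and

$$\omega\asymp K^3N^{0.9},\qquad K^5N\lesssim A\omega^2\lesssim K^6N.$$

Suppose also that $S$ has an eigenvector $u_*$ with eigenvalue $\gtrsim K^{34}N^{\sqrt5}$. Apply Lemma 5.2 with $u=u_*$ repeatedly, until $A\geqslant N/K$. Initially $N^{-0.8}/K\lesssim A\lesssim N^{-0.8}$, so this takes between $L$ and $2L$ applications.

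The hypotheses of the lemma persist. Indeed, $A\omega$ is initially $\gtrsim K^2N^{0.1}$ and loses at most a constant factor each time, while $A'\omega'^2\lesssim A\omega^2/K+K^7A\lesssim K^6N$. At the end,

$$N/K\leqslant A\leqslant N,\qquad K^3\leqslant\omega\leqslant2K^3.\tag{25}$$

Next take nine links with $\epsilon=N^{-0.1}$. They preserve $A\omega^2$ asymptotically, so $\epsilon^2A\omega\gtrsim K^2$ holds before each of them. In the first eight take $V=0$. Follow each of these by a block consisting of one idle step, whose length is $O(\epsilon/K)$.

In the ninth link take $V=\sqrt{N\Lambda}$ along an eigenvector $u\perp u_*$, and follow it by a block from Lemma 5.3. The state is again ready. By (25), its implied constants do not depend on those at the start. We call this whole sequence a *cycle*.

*Stages.* A *stage* begins in a ready state in which the eigenvalue at $u_*$ is at least $K^{34}N^{\sqrt5}$. Call the other $n-3$ eigenvalues of $S$ *free*. To a free eigenvalue $\Lambda\geqslant K^{-10}N$ assign the level $\lfloor\log_K(K^{10}\Lambda/N)\rfloor$. Below $K^{35}N^{\sqrt5}$ there are at most $2L+46$ levels. Take $n_0(\theta)=2L+50$.

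Use cycles of type (i) until every free eigenvalue is at least $K^{-10}N$. If one of them is at least $K^{35}N^{\sqrt5}$, end the stage. Otherwise two have the same level. Apply a cycle of type (ii) to that pair, and repeat.

A cycle of type (ii) produces an eigenvalue at least two levels above the pair. So the integer $\sum2^{\text{level}}$ increases at each repetition, and the stage ends after a number of cycles bounded independently of $K$. During the stage, the eigenvalue at $u_*$ changes by a factor $1+o(1)$.

Now replace $K$ by $2K$, and $N$ by $2^LN$. The state remains ready. For large $K$, the eigenvalue that ended the stage exceeds $(2K)^{34}(2^LN)^{\sqrt5}$. Its eigenvector becomes the new $u_*$, and the next stage begins.

To start, take a large $K=K_0$, $x_0=0$, $g_0=e_2$, $t=1$, $v=\omega e_1-e_2$ and $R=\operatorname{diag}(1/A,0,S)$, with $\omega,A,S$ as required. Then $H=R+vv^{\mathrm T}\succ0$. Regard $x_0$ as a block with $F_0=e_2^{\mathrm T}x$.

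In each stage, $x$, $g$ and $\ell$ move by $O(1/K)$, so they move by $O(1/K_0)$ in total. For large $K_0$ this maintains (19), and the construction continues indefinitely. The iterates converge, and $\|g_k-e_2\|\leqslant1/10$ for all $k$.

*Interpolation.* Let $F_i$ be the function of the $i$th block. Let the link from block $i$ to block $i+1$ run from $z_i$ to $z_i'$, with data $\delta_i,\eta_i,\epsilon_i,\ell_i$. Choose the additive constants successively so that

$$F_{i+1}(z_i')=F_i(z_i)-\sigma_1\delta_i.$$

Put $E_i=F_{i+1}-F_i$. By (B2), (B3) and Lemma 5.1, $\nabla E_i=\eta_i(\ell_i+O(K^{-2}))$ on $\mathbb B$, and $\delta_i\asymp\eta_i/K$. Hence, uniformly on $\mathbb B$,

$$\begin{aligned}E_i(x)&=\eta_i\ell_i^{\mathrm T}(x-z_i')+(1-\sigma_1+o(1))\delta_i\\&=\eta_i\ell_i^{\mathrm T}(x-z_i)-(\sigma_1-\epsilon_i+o(1))\delta_i.\end{aligned}$$

Let $h_i=\frac14\min\{\sigma_1,1-\sigma_1\}\delta_i$. For some constant $c>0$ we then have

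$$\begin{aligned}E_i(x)\geqslant-h_i&\ \Longrightarrow\ \ell_i^{\mathrm T}(x-z_i)\geqslant c/K,\\E_i(x)\leqslant h_i&\ \Longrightarrow\ \ell_i^{\mathrm T}(x-z_i')\leqslant-c/K.\end{aligned}\tag{26}$$

Both $\|z_{i+1}-z_i'\|$ and $\|\ell_{i+1}-\ell_i\|$ are $O(K^{-2})$. So on $\mathbb B$, the inequality $E_{i+1}\geqslant-h_{i+1}$ implies $E_i>h_i$.

Define $f_i=F_0+\sum_{j<i}\chi_{h_j}(E_j)$. The function $F_i+\chi_{h_i}(E_i)$ is convex, because $(r,r')\mapsto r+\chi_h(r'-r)$ is convex and nondecreasing in both variables. In particular, $f_1$ is convex. For $i\geqslant1$, the function $f_{i+1}$ equals $f_i$ on $\{E_i<-h_i\}$ and equals $F_i+\chi_{h_i}(E_i)$ on $\{E_{i-1}>h_{i-1}\}$. These relatively open sets cover $\mathbb B$. By induction every $f_i$ is locally convex, and hence convex.

The chain rule, (B3) and $\eta_i\leqslant K^{-3}$ give

$$\|\chi_{h_i}(E_i)\|_{C^{2,\theta}(\mathbb B)}\lesssim\eta_iK^{1+\theta}+K^{-1}\lesssim K^{-1}.$$

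Each stage has a bounded number of links. Therefore $f_i$ converges in $C^{2,\theta}(\mathbb B)$ to a convex function $f$.

By (26), $f=F_i$ within distance $O(K^{-2})$ of block $i$. This region contains the iterates of the block and their trial points $x_k+s_k/\rho$. Thus all gradients are as prescribed, and all steps within blocks are selected by (13).

A link decreases $f$ by $\sigma_1\delta_i$, so it is accepted. By convexity, the decrease at the preceding trial point is at most $(\sigma_1+\epsilon_0/\rho)\delta_i<\sigma\delta_i/\rho$, so that point is rejected.

Finally, let $Q(x)=C(\|x\|^2-\frac12)$. Take $C$ so large that $Q-f<-1$ for $\|x\|\leqslant\frac12$ and $Q-f>1$ near the unit sphere. Replace $f$ by $f+\chi(Q-f)$ on $\mathbb B$ and by $Q$ outside. The result is convex and coercive, with bounded, globally $\theta$-Hölder Hessian. It is unchanged near all the points used above. By Note 1, Algorithm 3.1 generates the prescribed run. □

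**Corollary 5.1** *In all sufficiently large dimensions there are a finite coercive convex function $h$ and matrices $M,B_0\succ0$ such that Algorithm 3.1, applied with exact evaluations to*

$$x\longmapsto\min_z\Big\{h(z)+\frac12\|z-x\|_M^2\Big\},$$

*converges to a point that does not minimize $h$.*

*Proof* Take $f$ from Theorem 5.1 with $\theta=1/2$, and choose $M$ with $\nabla^2f\preceq M/2$. Then $f^*-\frac12\|\cdot\|^2_{M^{-1}}$ is strongly convex, where $f^*$ is the convex conjugate. Its conjugate $h$ is finite, and $f$ is the Moreau-Yosida regularization of $h$. Hence $h\geqslant f$ is coercive, and the two functions have the same minimizers. □

**Note 3** In Corollary 5.1 the matrices $B_0$ and $M$ are chosen separately, as in [13, Algorithm 3.1]. The particular initialization $B_0=M$ is not covered. Our objective is fixed, and we make no assertion about an improvement function that changes between iterations.

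## 6 Conclusions

For convex functions with bounded level sets, the BFGS method with Armijo line search is guaranteed to converge in all dimensions exactly when the Hölder exponent of the Hessian is at least $(\sqrt5-1)/2$. At and above this exponent, no curvature condition, strong convexity or bound on the matrices is needed. Below it, the method can fail in high enough dimension, even with exact data and positive curvature at every update. The examples are Moreau-Yosida regularizations, so convexity and coercivity alone do not guarantee convergence of quasi-Newton methods of this type.

The dimension of our examples grows as $\theta$ approaches $(\sqrt5-1)/2$. We have not determined the threshold in a fixed dimension.
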